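\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{innerthm}{Theorem}
\newtheorem{innercor}{Corollary}
\newenvironment{restatedthm}[1]{\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}
\newenvironment{restatedcor}[1]{\renewcommand\theinnercor{#1}\innercor}{\endinnercor}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Worst-Case Frequency of Quota Violations\\ Forced by Nonzero Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guaranteeing each state a seat can make the quota rule impossible to satisfy. Wunder and Cutrone showed that with one negligible state and two large ones, the modified Jefferson method violates quota with vanishing probability. This paper studies what any method can achieve when $k$ negligible states rely on the guarantee. Let $F(n,k)$ be the infimum, over integer population ratios for $n$ large states, of the fraction of house sizes at which quota and the guarantee are compatible.

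We show that $F(n,k)\ge 1/2$ for $k\le (n+1)/2$, and that $F(n,k)=(n-k)/(n-1)$ when $k-1$ divides $n-1$. Once the negligible states make up more than a third of all states, the fraction collapses. For fixed $\alpha\in(1/2,1)$ and $n\to\infty$,
\[
F(n,\lfloor\alpha n\rfloor)=\exp\bigl(-\exp(n^{1/2+o(1)})\bigr).
\]
More generally, for fixed $\eps>0$, large $n$ and $(1/2+\eps)n\le k<n$, we prove that $\ln\ln(1/F(n,k))$ has order $n/\sqrt{n-k}$ up to logarithmic factors. The proofs also extend Hensley's volume bound for lattice simplices to dilates.
\end{abstract}

\section{Introduction and Foundations}

\subsection{Background on Quota and Guaranteed Seats}
Suppose $M$ seats are divided among several states. The \emph{standard quota} $q_i$ of a state is $M$ times its share of the total population. An apportionment $(a_i)$ has a \emph{lower quota violation} if some $a_i<\lfloor q_i\rfloor$, and an \emph{upper quota violation} if some $a_i>\lceil q_i\rceil$. It has \emph{nonzero allocations} if every $a_i\ge1$. The \emph{modified Jefferson method} starts with one seat per state. It then awards seats in decreasing order of priority, where the $s$th seat of a state with population $p$ has priority $p/s$.

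Wunder and Cutrone \cite{WC} study populations $(1,x,y)$ in which the first state becomes negligible and $x/y$ is uniform on $(0,1)$. As $M\to\infty$, the probability of a quota violation tends to $2\ln2-1$ for the Adams method and to $\ln 2-\frac12$ for the Dean, Huntington-Hill and modified Webster methods. For the modified Jefferson method it equals $1/(M-1)$.

No method with nonzero allocations improves on this last value. With probability $1/(M-1)$ the middle state also has quota below one. The largest state then has lower quota $M-1$, while two seats are already committed. So the violations that no method can avoid arise when several states rely on the guarantee. This is the usual situation in the U.S.\ House, where three or four states had quota below one at each census from 1920 to 2000 \cite{Grimmett}.

\subsection{Unavoidable Violations}
Fix integers $n\ge2$ and $k\ge1$. Let $p=(p_1,\dots,p_n)$ be a vector of positive integers, with total $P$ and shares $w_i=p_i/P$. Consider the $n+k$ states with populations
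\[
(\underbrace{1,\dots,1}_{k},\,xp_1,\dots,xp_n),
\]
where $x$ is large. Call the first $k$ states \emph{small} and the others \emph{large}.

\begin{definition}
A house size $M$ is \emph{admissible} if some apportionment of $M$ seats has nonzero allocations and no quota violation.
\end{definition}

Lemma \ref{criterion} will show that for $P+k\le M\le x/k$, admissibility depends on $M$ only through its residue modulo $P$, and does not depend on $x$.

\begin{definition}
Let $f_k(p)$ be the fraction of residues modulo $P$ that are admissible, and let
\[
F(n,k)=\inf_{p\in\Z_{>0}^n}f_k(p).
\]
\end{definition}

Draw $M$ uniformly from $P$ consecutive integers in this range. Then $1-f_k(p)$ is the least probability of a quota violation among all methods with nonzero allocations, whether or not they are divisor methods. By the same lemma, it is also the exact probability of a lower quota violation under the modified Jefferson method.

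\section{Main Results}
The extreme cases are simple: $F(n,1)=1$, and $F(n,k)=0$ for $k\ge n$. Throughout, write
\[
j=n-k.
\]
With few small states, no choice of populations makes unavoidable violations frequent.

\begin{restatedthm}{\ref{few}}
(Few Small States) For $2\le k<n$,
\[
\frac{k-1}{n-1}\le 1-F(n,k)\le\frac1{\lfloor (n-1)/(k-1)\rfloor}.
\]
\end{restatedthm}

The main result is a construction for $k$ beyond $n/2$. On these populations, every method with nonzero allocations violates quota at all but a doubly exponentially small fraction of house sizes.

\begin{restatedthm}{\ref{construction}}
(Populations with Few Admissible House Sizes) For each $\eps\in(0,\frac12)$ there are $c>0$ and $n_0$ such that, if $n\ge n_0$ and $(\frac12+\eps)n\le k<n$, then some $p\in\Z_{>0}^n$ satisfies
\[
f_k(p)\le\exp\left(-\exp\left(\frac{c\,n}{\sqrt{j\ln(2j)}}\right)\right).
\]
\end{restatedthm}

The inner exponent is optimal up to logarithmic factors.

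\begin{restatedthm}{\ref{universal}}
(A Bound for All Populations) There is an absolute constant $C$ such that, for $1\le k<n$,
\[
F(n,k)\ge\exp\left(-\exp\left(\frac{C\,n\ln(2j)}{\sqrt j}\right)\right).
\]
\end{restatedthm}

\begin{restatedcor}{\ref{threshold}}
Fix $\alpha\in(0,1)$, let $k=\lfloor\alpha n\rfloor$, and let $n\to\infty$. If $\alpha\le\frac12$, then $F(n,k)\ge\frac12$. If $\alpha>\frac12$, then $F(n,k)=\exp(-\exp(n^{1/2+o(1)}))$.
\end{restatedcor}

Corollary \ref{simplices} gives the corresponding bounds for lattice simplices.

\section{Assumptions and Background Information}
Equal populations are allowed, and ties may be broken arbitrarily. For real $y$, let $\{y\}\in[0,1)$ and $\langle y\rangle\in(0,1]$ be its representatives modulo $1$. Let $\|y\|$ be its distance to the nearest integer. For a positive integer $N$,
\begin{equation}\label{nowrap}
N\|y\|\le\tfrac12\quad\Longrightarrow\quad\|Ny\|=N\|y\|.
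\end{equation}
An \emph{arc} $I\subseteq\R/\Z$ is the image of an open or closed interval of length $|I|\le1$.

We use five known results. The first follows by cutting the torus into half-open boxes and subtracting points that lie in the same box.

\begin{lemma}[Dirichlet]\label{box}
Let $N_1,\dots,N_r$ be positive integers with product $N$.
\begin{enumerate}
\item For real $y_1,\dots,y_r$, some integer $1\le d\le N$ has $\|dy_i\|<1/N_i$ for all $i$.
\item In a finite subgroup of $(\R/\Z)^r$, at least a fraction $1/N$ of the elements $g$ have $\|g_i\|<1/N_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Kemperman--Scherk; see {\cite[Theorem 1.2]{Stapledon}}]\label{KS}
If $A$ and $B$ are finite subsets of an abelian group and $A\cap(-B)=\{0\}$, then $|A+B|\ge|A|+|B|-1$.
\end{theorem}

\begin{theorem}[Erd\H{o}s--Tur\'an; see {\cite[Chapter 2]{KN}}]\label{ET}
There is an absolute constant $C_0$ such that for all real $y_1,\dots,y_Q$, all arcs $I$ and all integers $h\ge1$,
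\[
\left|\frac{\#\{a:y_a\in I\}}Q-|I|\right|\le C_0\left(\frac1h+\sum_{q=1}^h\frac1q\left|\frac1Q\sum_{a=1}^Qe^{2\pi\mathrm{i}qy_a}\right|\right).
\]
\end{theorem}

\begin{theorem}[Vapnik--Chervonenkis \cite{VC}]\label{VCthm}
Let $\mathcal F$ be a family of events in a finite probability space that cuts out at most $\Pi$ subsets from any $2m$ points. Take $m\ge2/\eta^2$ independent samples. With probability at least $1-4\Pi e^{-m\eta^2/8}$, the sample frequency of every event in $\mathcal F$ is within $\eta$ of its probability.
\end{theorem}

For a lattice $\Lambda\subset\R^r$ of rank $r$, the $i$th \emph{successive minimum} $\lambda_i(\Lambda)$ is the least $\lambda$ such that $\Lambda$ contains $i$ independent vectors of Euclidean length at most $\lambda$. The \emph{dual lattice} $\Lambda^*$ consists of the vectors whose inner products with all of $\Lambda$ are integers.

\begin{theorem}[Banaszczyk \cite{Banaszczyk}]\label{transference}
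For $1\le i\le r$, we have $\lambda_i(\Lambda)\,\lambda_{r+1-i}(\Lambda^*)\le r$.
\end{theorem}

\section{Admissible House Sizes and Sums of Fractional Parts}

\subsection{A Criterion for Admissibility}
For an integer $t$, define
\[
S(t)=\sum_{i=1}^n\{tw_i\},\qquad S^+(t)=\sum_{i=1}^n\langle tw_i\rangle=n-S(-t).
\]
Both functions have period $P$. Both are integer valued, since the shares sum to one.

\begin{lemma}\label{criterion}
For $P+k\le M\le x/k$, the following are equivalent:
\begin{enumerate}
\item $M$ is admissible.
\item $S(-M)\le j$, or equivalently $S^+(M)\ge k$.
\item The modified Jefferson method has no lower quota violation.
\end{enumerate}
In particular, $f_k(p)$ is the fraction of residues $t$ modulo $P$ with $S(t)\le j$.
\end{lemma}

\begin{proof}
Each small state has quota $M/(k+xP)\in(0,1)$. The quota $q_i$ of large state $i$ satisfies
\[
0<Mw_i-q_i=\frac{Mw_ik}{k+xP}<\frac1P.
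\]
Since $Mw_i>1$ is a multiple of $1/P$, it follows that $\lfloor q_i\rfloor=\lceil Mw_i\rceil-1\ge1$. The upper quotas of all $n+k$ states are positive and sum to at least $M$. So $M$ is admissible exactly when $k+\sum_{i=1}^n\lfloor q_i\rfloor\le M$. Since $\lceil y\rceil=y+\{-y\}$, this is condition (2).

The same inequality follows from (3). Conversely, for $s\ge2$, the $s$th seat of large state $i$ has priority greater than $xP/M$ exactly when $s\le\lfloor q_i\rfloor$. Further seats for small states have priority at most $\frac12<xP/M$. After the guaranteed seats, the method therefore fills all lower quotas before awarding any other seat. So (1) implies (3).
\end{proof}

Since $0\le S\le n-1$, we get $F(n,1)=1$. If $k\ge n$ and $p_1=1$, then $f_k(p)\le1/P$, so $F(n,k)=0$.

\subsection{Few Small States}
\begin{theorem}[Few Small States]\label{few}
For $2\le k<n$,
\[
\frac{k-1}{n-1}\le 1-F(n,k)\le\frac1{\lfloor (n-1)/(k-1)\rfloor}.
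\]
\end{theorem}

\begin{proof}
Let $\ell=\lfloor(n-1)/(k-1)\rfloor$, and let $A\subset\Z/P\Z$ be the set of residues with $S^+\le k-1$. The function $S^+$ is subadditive and $S^+(0)=n$. Hence no sum of between $1$ and $\ell$ elements of $A$ is zero, even with repetitions.

Put $A_0=A\cup\{0\}$ and write $rA_0$ for its $r$-fold sumset. For $1\le r<\ell$ we have $rA_0\cap(-A_0)=\{0\}$, so Theorem \ref{KS} gives $|(r+1)A_0|\ge|rA_0|+|A|$. Thus $P\ge\ell|A|+1$, which proves the upper bound.

For the lower bound, take $p=(1,\dots,1,P-n+1)$. For $0<t<P$, the integer $S^+(t)$ exceeds $(n-1)t/P$ by a number in $(0,1]$. So $t\in A$ exactly when $t/P<(k-1)/(n-1)$. Let $P\to\infty$.
\end{proof}

For example, with $47$ large and $3$ small states, the worst-case frequency of unavoidable violations is exactly $1/23$.

\begin{remark}\label{random}
Suppose instead that the shares have a density, and let $x\to\infty$ and then $M\to\infty$, as in \cite{WC}. By the Riemann--Lebesgue lemma, the numbers $\{-Mw_i\}$ for $i<n$ converge jointly to independent uniform variables $U_i$. The probability of admissibility tends to $\Pr(U_1+\dots+U_{n-1}\le j)$. This also becomes small beyond $k=n/2$, but it is at least $1/(n-1)!$ for every $k<n$. The populations in the next section behave far worse.
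\end{remark}

\section{Populations with Few Admissible House Sizes}
We arrange the large states in blocks. If $S(t)\le j$, then a positive fraction of the blocks have fractional parts that average noticeably less than $\frac12$. Each such block forces certain multiples of $t/P$, attached to later blocks, to be close to integers. The blocks are linked so that a bound on these distances is squared many times, whichever blocks have the low averages.

\subsection{A Comparison Lemma}
Fix $\eps\in(0,\frac12)$. All constants in this section depend only on $\eps$.

\begin{lemma}\label{progression}
There are positive integers $L$ and $Q$ with the following property. If $y$ is real, $I$ is an arc, and the fraction of $a\in\{1,\dots,Q\}$ with $ay\in I$ differs from $|I|$ by at least $\eps/2$, then $\|Ly\|\le|I|/4$.
\end{lemma}

\begin{proof}
Choose $h$ with $C_0/h\le\eps/4$, and put $L=h!$. By Theorem \ref{ET}, some $q\le h$ satisfies
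\[
\Bigl|\sum_{a=1}^Qe^{2\pi\mathrm{i}qay}\Bigr|\ge\frac{\eps Q}{4C_0h}.
\]
The left side is at most $1/(2\|qy\|)$, and $q$ divides $L$. Hence $\|Ly\|\le C_1/Q$, where $C_1=2C_0hL/\eps$. Put $R=\lceil2(4L+1)/\eps\rceil$, and choose $Q\ge2C_1R$ to be a multiple of $R$. Then
\[
\|Ly\|\le\frac1{2R}\le\frac\eps8.
\]
This proves the lemma when $|I|\ge\eps/2$.

If $|I|<\eps/2$, the fraction of $a$ with $ay\in I$ must be at least $\eps/2$. Some run of $R$ consecutive integers then contains at least $4L+1$ such values of $a$. The first and last differ by an integer $d$ with $4L\le d<R$ and $\|dy\|\le|I|$. By \eqref{nowrap},
\[
4L\|Ly\|\le d\|Ly\|=\|dLy\|\le L|I|.\qedhere
\]
\end{proof}

\begin{lemma}[Comparison Lemma]\label{comparison}
Let $L$ be as above. There is a constant $K$ such that for all integers $D\ge2$ and $m\ge KD\ln D$, there are $c_1,\dots,c_m\in\Z^D$ with the following property. If $z\in\R$ and $y\in\R^D$ satisfy
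\begin{equation}\label{low}
\sum_{\ell=1}^m\bigl(\{z+c_\ell\cdot y\}+\{z-c_\ell\cdot y\}\bigr)\le(1-\eps)m,
\end{equation}
then $\|Ly_i\|\le\|z\|/2$ for every $i$.
\end{lemma}

\begin{proof}
Let $c$ be uniform on $\{1,\dots,Q\}^D$. Consider the events $c\cdot y\in I$, over all $y$ and all arcs $I$. We may take $y\in[0,1)^D$, and the endpoints $a\le b$ of $I$ in $[0,2)$. Whether a given $c$ lies in the event is determined by whether $I$ is open or closed, together with the signs of
\[
c\cdot y-a-\nu\quad\text{and}\quad c\cdot y-b-\nu\qquad(\nu=-1,0,\dots,DQ-1).
\]
These are affine functions of the $D+2$ variables $(y,a,b)$. Any $H$ affine functions on $\R^d$ have at most $(2H+1)^d$ sign patterns, including zeros, as one sees by adding one hyperplane at a time. So the events cut out at most $(20mDQ)^{D+2}$ subsets from $2m$ points.

For $K$ large, every $m\ge KD\ln D$ satisfies $m\ge8/\eps^2$ and
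\[
4(20mDQ)^{D+2}e^{-m\eps^2/32}<1.
\]
By Theorem \ref{VCthm}, we can fix $c_1,\dots,c_m$ so that every one of these events has sample frequency within $\eps/2$ of its probability.

Now suppose \eqref{low} holds, and take $z\in[-\frac12,\frac12)$. For every real $s$,
\[
\{z+s\}+\{z-s\}-1=
\begin{cases}
2|z|-\mathbf 1[\,\|s\|\le|z|\,]&\text{if }z\ge0,\\
\mathbf 1[\,\|s\|<|z|\,]-2|z|&\text{if }z<0.
\end{cases}
\]
(Both sides are even and periodic in $s$, and the case $0\le s\le\frac12$ is immediate.) Thus there is an arc $I$ of length $2\|z\|$ for which the sample frequency of $c\cdot y\in I$ differs from $|I|$ by at least $\eps$. Consequently
\[
\bigl|\Pr(c\cdot y\in I)-|I|\bigr|\ge\eps/2.
\]
Fix $i$. By averaging, this inequality still holds after conditioning on suitable values of all coordinates of $c$ except the $i$th. Lemma \ref{progression}, applied to $y_i$ and a translate of $I$, gives $\|Ly_i\|\le|I|/4=\|z\|/2$.
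\end{proof}

\subsection{The Construction}
\begin{theorem}[Populations with Few Admissible House Sizes]\label{construction}
For each $\eps\in(0,\frac12)$ there are $c>0$ and $n_0$ such that, if $n\ge n_0$ and $(\frac12+\eps)n\le k<n$, then some $p\in\Z_{>0}^n$ satisfies
\[
f_k(p)\le\exp\left(-\exp\left(\frac{c\,n}{\sqrt{j\ln(2j)}}\right)\right).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Parameters.} Put
\[
\Gamma=\lceil4/\eps\rceil,\qquad W=\bigl\lceil\sqrt{j/\ln(2j)}\,\bigr\rceil,\qquad D=(2\Gamma+1)W,
\]
\[
m=\bigl\lceil\max(KD\ln D,\;2j/W)\bigr\rceil,\qquad B=\left\lfloor\frac{n-1}{2m}\right\rfloor.
\]
Then $m=O(\sqrt{j\ln(2j)})$. As $n\to\infty$, we therefore have $B\to\infty$ and $2mB/n\to1$, uniformly in $j$. Take $c_1,\dots,c_m$ from Lemma \ref{comparison}. Let
\[
N_h=2^{2^h},\qquad \eta=2^{-2^{\eps B/4-1}}.
\]

\textbf{Step 2: Populations.} We choose positive integers $\theta_B,\theta_{B-1},\dots,\theta_1$ in that order. Suppose the $\theta_a$ with $b<a\le B$ have been chosen. Let $Y_b\in\Z^D$ list the following integers, padded with zeros:
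\begin{itemize}
\item $\theta_a$, for $b<a\le\min(b+W,B)$;
\item $N_h\theta_a$, for $b<a\le\min(b+\Gamma,B)$ and $\max(0,b-2W)\le h\le b-1$.
\end{itemize}
There are at most $W+2\Gamma W=D$ of them. Choose $\theta_b$ with $L\theta_b>\max_\ell|c_\ell\cdot Y_b|$. Block $b$ consists of the $2m$ positive integers
\[
L\theta_b+c_\ell\cdot Y_b,\qquad L\theta_b-c_\ell\cdot Y_b\qquad(1\le\ell\le m).
\]
The blocks supply $2mB\le n-1$ entries of $p$. Choose the remaining entries to be positive integers that make the total $P$ a prime greater than $1/\eta$.

\textbf{Step 3: Good blocks.} Fix $t$ with $S(t)\le j$, and put $z_b=\|tL\theta_b/P\|$. Call a block \emph{good} if it contributes at most $(1-\eps)m$ to $S(t)$, and \emph{bad} otherwise. The number $\beta$ of bad blocks satisfies $\beta(1-\eps)m\le j$. This gives $\beta<2j/m\le W$. Since $j\le(1-2\eps)n/2$, it also gives
\[
\frac\beta B\le\frac{1-2\eps}{1-\eps}\cdot\frac n{2mB}\le1-\frac\eps2
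\]
for large $n$. For a good block $b$, apply Lemma \ref{comparison} with $z=tL\theta_b/P$ and $y=tY_b/P$. For $b<a\le B$ we obtain
\begin{align}
z_a&\le z_b/2&&\text{if }a\le b+W,\label{carry}\\
\|N_htL\theta_a/P\|&\le z_b/2&&\text{if }a\le b+\Gamma\text{ and }\max(0,b-2W)\le h\le b-1.\label{square}
\end{align}

\textbf{Step 4: Repeated squaring.} List the good blocks as $b_1<\dots<b_g$, where $g\ge\eps B/2$. Every step $b_{i+1}-b_i$ is at most $\beta+1\le W$. Call a step \emph{short} if it is at most $\Gamma$. Any other step skips at least $\Gamma$ bad blocks, so at most $\beta/\Gamma$ steps are not short. Let $h_i$ be the number of short steps between $b_1$ and $b_i$. Since $b_i-\beta\le i\le b_i$,
\begin{equation}\label{window}
b_i-2W\le i-1-\beta/\Gamma\le h_i\le b_i-1.
\end{equation}

We claim that $z_{b_i}\le1/N_{h_i}$ for every $i$. For $i=1$ this says $z_{b_1}\le\frac12$. Assume the claim for $i<g$, and write $a=b_{i+1}$ and $N=N_{h_i}$. By \eqref{carry}, $z_a\le1/(2N)$. This suffices if the step is not short. If it is short, \eqref{window} allows us to use \eqref{square} with $h=h_i$. Together with \eqref{nowrap}, this gives
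\[
Nz_a=\|NtL\theta_a/P\|\le1/N.
\]
So $z_a\le N^{-2}=1/N_{h_{i+1}}$, which proves the claim.

\textbf{Step 5: Counting.} By \eqref{window}, $h_g\ge\eps B/2-1-B/\Gamma\ge\eps B/4-1$. Thus every $t$ with $S(t)\le j$ has $z_b\le\eta$ for some $b$. Since $P$ is prime and $0<L\theta_b<P$, multiplication by $L\theta_b$ permutes the residues modulo $P$. So for each $b$, at most $2\eta P+1\le3\eta P$ residues $t$ have $z_b\le\eta$. By Lemma \ref{criterion},
\[
f_k(p)\le3B\cdot2^{-2^{\eps B/4-1}}.
\]
The theorem follows because $B\to\infty$ and $B$ is at least a constant multiple of $n/\sqrt{j\ln(2j)}$.
\end{proof}

\section{A Bound for All Populations}
Since $S(1)=1$, there is always an admissible residue when $k<n$. If some shares are tiny, however, very few perturbations of $t=1$ keep all fractional parts small. We replace $1$ by an integer $T$ that lifts almost all fractional parts away from zero while barely increasing their sum. Up to $j-1$ states can be ignored, since each contributes at most one to the sum.

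\subsection{Lifting One Group of States}
The next lemma shows that a group of $m$ states can be lifted at all but $2m$ scales.

\begin{lemma}\label{lifting}
Let $m\ge1$ be an integer and let $E=6m+3$. Let $u_1\ge\dots\ge u_r>0$, where $r\le m$. There is a set $X$ of at most $2m$ positive numbers with the following property. If $Q\ge2m$ is an integer and $X\cap(Q^{-E},Q^{-1}]=\emptyset$, then there are an integer $t\ge0$ and real numbers $v_i\equiv tu_i\pmod1$ such that:
\begin{enumerate}
\item $v_r=tu_r$;
\item $|v_i|\le Q^{-4m-2}$ for all $i$;
\item $v_i\ge Q^{-E}$ whenever $u_i\le1/Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda\subset\R^r$ be the lattice generated by $u$ and the unit vectors $e_1,\dots,e_{r-1}$. Let $X$ consist of the numbers $u_i$ and $\lambda_i(\Lambda)$. Given $Q$ as in the statement, put $J=\{i:u_i\le1/Q\}$. If $J$ is empty, take $t=0$ and $v=0$. Otherwise $r\in J$, and $u_i\le Q^{-E}$ for all $i\in J$.

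Let $U$ be the span of the lattice vectors of length at most $1/Q$, and let $s=\dim U$. By the assumption on $X$, the space $U$ has a basis of lattice vectors of length at most $Q^{-E}$. If $s<r$, then $\lambda_{s+1}(\Lambda)>1/Q$. Theorem \ref{transference} then gives $r-s$ independent vectors $a\in\Lambda^*$ of length at most $rQ\le Q^2$. Their inner products with the basis of $U$ are integers of absolute value at most $Q^{2-E}<1$, so they vanish. Hence the equations $a\cdot y=0$ define $U$. The first $r-1$ coordinates of each $a$ are integers, because $e_1,\dots,e_{r-1}\in\Lambda$. If $s=r$, no equations are needed.

By Lemma \ref{box}, some $1\le d\le Q^{2m}$ has $\|du_i\|<Q^{-2}$ for all $i\notin J$. For $i\in J$ we have $du_i\le Q^{2m-E}\le Q^{-2}$. Subtract the nearest integer from each coordinate of $du$ outside $J$. The result is a lattice vector of length at most $\sqrt m\,Q^{-2}\le1/Q$, so it lies in $U$. Dividing it by $du_r$ gives a point of the set
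\[
\{y\in U:\ y_r=1,\ y_i\ge1\text{ for all }i\in J\}.
\]

Intersect this set with a closed orthant containing that point. This gives a nonempty polyhedron containing no line, so it has a vertex $y$. The coordinates $y_1,\dots,y_{r-1}$ solve a nonsingular square system of equations of the forms $a\cdot y=0$, $y_i=1$ and $y_i=0$. The coefficient matrix is integral, so its determinant has absolute value at least one. Each row, together with its right-hand side, has length at most $Q^2$. Cramer's rule and Hadamard's inequality give $|y_i|\le Q^{2m-2}$ for all $i$. (For $r=1$, simply $y=1$.)

Put $\eta=Q^{1-E}$. Write $2\eta y$ in the short basis of $U$ and round the coefficients to integers. This gives $v\in\Lambda$ within distance $mQ^{-E}\le\eta$ of $2\eta y$. Then $v_i\ge\eta\ge Q^{-E}$ for $i\in J$, and
\[
|v_i|\le3\eta Q^{2m-2}=3Q^{-4m-4}\le Q^{-4m-2}
\]
for all $i$. Let $t$ be the coefficient of $u$ when $v$ is written in the generators of $\Lambda$. Then $v_i\equiv tu_i$ and $v_r=tu_r$, and $t>0$ because $v_r>0$.
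\end{proof}

\subsection{Combining the Groups}
\begin{prop}\label{robust}
There is an absolute constant $C$ with the following property. Let $w_1,\dots,w_n>0$ sum to one, and let $1\le j<n$. Then there are positive integers $T$ and $N$, with
\[
N^n\le\exp\bigl(\exp(Cn\ln(2j)/\sqrt j\,)\bigr),
\]
such that $\sum_i\langle Tw_i+g_i\rangle<j+1$ whenever $\|g_i\|<1/N$ for all $i$.
\end{prop}

\begin{proof}
Order the shares so that $w_1\ge\dots\ge w_n$. Put
\[
m=\lceil\sqrt j\,\rceil,\qquad E=6m+3,\qquad B=\lceil n/m\rceil,\qquad W=\lfloor2mn/j\rfloor+1.
\]
Split the indices into consecutive groups $G_1,\dots,G_B$, each of size at most $m$. Let $X_b$ be the set given by Lemma \ref{lifting} for the shares in $G_b$.

\textbf{Step 1: Choosing the scales.} For a shift $\sigma\in\{0,\dots,W-1\}$, put
\[
Q_b=(2n)^{E^{b+\sigma-1}},\qquad\text{so that }Q_1\ge2n\text{ and }Q_{b+1}=Q_b^E.
\]
\emph{Discard} $G_b$ if $X_b$ meets $(1/Q_{b+1},1/Q_b]$, and \emph{keep} it otherwise. For fixed $b$, different shifts give disjoint intervals, so $G_b$ is discarded for at most $2m$ shifts. The average number of discarded indices is therefore at most $2mn/W<j$. Fix a shift that discards at most $j-1$ indices.

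\textbf{Step 2: Choosing $T$.} For each kept group $G_b$, let $t_b$ and $(v_i)_{i\in G_b}$ be given by Lemma \ref{lifting} with $Q=Q_b$. By Lemma \ref{box}, there is an integer $d_b$ with
\[
1\le d_b\le\prod_{a<b}Q_{a+1}^{2m}\le Q_b^{4m}
\]
such that
\begin{equation}\label{protect}
\|d_bt_bw_i\|<Q_{a+1}^{-2}\qquad\text{for all }i\in G_a\text{ with }a<b.
\end{equation}
Put $T=1+\sum d_bt_b$, where the sum runs over the kept groups, and put $N=2Q_{B+1}$.

\textbf{Step 3: The fractional parts.} Let $i$ belong to a kept group $G_b$. The terms of $Tw_i$ are of three kinds.
\begin{itemize}
\item For $a<b$, the share $w_i$ is at most the last share in $G_a$. Parts (1) and (2) of Lemma \ref{lifting} give $0\le d_at_aw_i\le Q_a^{-2}$.
\item The terms $w_i+d_bt_bw_i$ are congruent to $w_i+d_bv_i\le w_i+Q_b^{-2}$. This number is at least $1/Q_{b+1}$. Indeed, if $w_i\le1/Q_b$ this follows from part (3), and otherwise the number exceeds $Q_b^{-1}-Q_b^{-2}$.
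\item By \eqref{protect}, the sum of the terms $d_at_aw_i$ with $a>b$ is within $nQ_{b+1}^{-2}\le1/(2Q_{b+1})$ of an integer.
\end{itemize}
Since $\sum_aQ_a^{-2}\le2Q_1^{-2}$ and $Q_{b+1}\ge Q_1^2$, the number $Tw_i$ is congruent to a point of $[1/N,\;w_i+3Q_1^{-2}]$. If $\|g_i\|<1/N$, then $Tw_i+g_i$ is congruent to a positive number less than $w_i+4Q_1^{-2}\le w_i+n^{-2}$. Each discarded index contributes at most one, so
\[
\sum_{i=1}^n\langle Tw_i+g_i\rangle\le1+\frac1n+(j-1)<j+1.
\]

\textbf{Step 4: The size of $N$.} We have $\ln(N^n)\le2nE^{B+W}\ln(2n)$. Here $B+W\le7n/\sqrt j$ and $\ln E=O(\ln(2j))$. Since $n/\sqrt j\ge\sqrt n$, it follows that $\ln\ln(N^n)=O(n\ln(2j)/\sqrt j\,)$.
\end{proof}

\begin{theorem}[A Bound for All Populations]\label{universal}
There is an absolute constant $C$ such that, for $1\le k<n$,
\[
F(n,k)\ge\exp\left(-\exp\left(\frac{C\,n\ln(2j)}{\sqrt j}\right)\right).
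\]
\end{theorem}

\begin{proof}
Given $p$, take $T$ and $N$ from Proposition \ref{robust}. Apply Lemma \ref{box} to the subgroup of $(\R/\Z)^n$ generated by $w$. At least a fraction $N^{-n}$ of the residues $t$ modulo $P$ have $\|tw_i\|<1/N$ for all $i$. For each of them, the integer $S^+(T+t)$ is less than $j+1$. So $S(T+t)\le S^+(T+t)\le j$, and Lemma \ref{criterion} gives $f_k(p)\ge N^{-n}$.
\end{proof}

\begin{corollary}\label{threshold}
Fix $\alpha\in(0,1)$, let $k=\lfloor\alpha n\rfloor$, and let $n\to\infty$. If $\alpha\le\frac12$, then $F(n,k)\ge\frac12$. If $\alpha>\frac12$, then $F(n,k)=\exp(-\exp(n^{1/2+o(1)}))$.
\end{corollary}

\begin{proof}
If $2\le k\le(n+1)/2$, the floor in Theorem \ref{few} is at least two. If $\alpha>\frac12$, then $j\sim(1-\alpha)n$. Theorems \ref{construction} and \ref{universal} then place $\ln\ln(1/F(n,k))$ between constant multiples of $\sqrt{n/\ln n}$ and $\sqrt n\ln n$.
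\end{proof}

\subsection{Extension to Lattice Simplices}
A \emph{lattice simplex} $\Delta\subset\R^d$ is a $d$-dimensional simplex with vertices in $\Z^d$. Write $\operatorname{Vol}(\Delta)$ for $d!$ times its volume.

\begin{corollary}\label{simplices}
There is an absolute constant $C$ such that every lattice simplex $\Delta\subset\R^d$ with an interior lattice point satisfies, for each integer $1\le j\le d$,
\[
\operatorname{Vol}(\Delta)\le\exp\bigl(\exp(Cd\ln(2j)/\sqrt j\,)\bigr)\cdot|\operatorname{int}(j\Delta)\cap\Z^d|.
\]
Conversely, for each $\eps\in(0,\frac12)$ there is $c>0$ such that, for all large $d$ and $1\le j\le(\frac12-\eps)d$, some such simplex satisfies
\[
\operatorname{Vol}(\Delta)\ge\exp\bigl(\exp(cd/\sqrt{j\ln(2j)}\,)\bigr)\cdot|j\Delta\cap\Z^d|.
\]
\end{corollary}

\begin{proof}
Let $n=d+1$, and use the vectors $(v,1)$, for $v$ a vertex of $\Delta$, as a basis of $\R^n$. The integer lattice becomes a lattice $\Lambda\supseteq\Z^n$ of index $\operatorname{Vol}(\Delta)$ whose vectors have integer coordinate sums. Every such lattice arises from a lattice simplex. The lattice points of $j\Delta$ correspond to the nonnegative vectors of $\Lambda$ with sum $j$, and the interior ones to the positive vectors.

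Let $w$ correspond to an interior lattice point of $\Delta$. Apply Proposition \ref{robust} to $w$, and Lemma \ref{box} to $\Lambda/\Z^n$. At least $N^{-n}\operatorname{Vol}(\Delta)$ classes have a positive representative with sum at most $j$. Adding a multiple of $e_1$ makes each sum equal to $j$. This proves the first bound.

For the second, take the shares $w$ built in Theorem \ref{construction} and let $\Lambda=\Z^n+\Z w$. Its index is $P$, and $w$ gives an interior point. Only $f_k(p)P$ classes contain a nonnegative vector with sum $j$, and each contains at most $\binom{d+j}{d}\le4^d$ such vectors. The factor $4^d$ is absorbed by decreasing $c$.
\end{proof}

\section{Conclusion}
In the three-state model of Wunder and Cutrone \cite{WC}, a suitable method removes almost all violations caused by the guarantee. With several negligible states, the results here limit what any method can do. While at most a third of the states are negligible, at least half of the house sizes permit quota. Past a third, the worst-case fraction is doubly exponentially small.

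These are worst-case statements, and the extreme populations in the construction are necessary. If $\|tw_i\|<w_i$ for all $i$, then $S(1+t)\le1$. Lemma \ref{box} therefore gives $f_k(p)\ge\prod_i\lceil1/w_i\rceil^{-1}$ for $k<n$. A doubly exponentially small frequency requires a doubly exponentially small share.

The limit with a negligible state comes from \cite{WC}. The feasibility inequality behind Lemma \ref{criterion} appears in Grimmett \cite{Grimmett}, and the statement about Jefferson's method adapts its classical lower quota property \cite{BY}. Fixing the populations and randomizing the house size follows Janson \cite{Janson}, who computes violation probabilities for particular methods when the shares are rationally independent. The zero-sum bound in the proof of Theorem \ref{few} goes back to Shepherdson \cite{Shepherdson}. Applying the Kemperman--Scherk theorem to sums of fractional parts is an idea of Stapledon \cite{Stapledon}.

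The closest earlier results to Theorems \ref{construction} and \ref{universal} concern the case $j=1$ of Corollary \ref{simplices}. That case is known with much better constants, through the upper bounds of Hensley, Lagarias and Ziegler, Pikhurko, and Averkov, Kr\"umpelmann and Nill \cite{Hensley,LZ,Pikhurko,AKN}, and the examples of Zaks, Perles and Wills \cite{ZPW}. See \cite{LTTZ} for recent work in dimension three. Repeated squaring, and the use of Diophantine approximation to move a point away from the boundary, come from this literature. Applied to $j\Delta$, those upper bounds have an inner exponent of order $d$ for every $j\le d$. The contribution here is the dependence on $j$, in both directions. The linked blocks in Section 5 resemble the graphs of Erd\H{o}s, Graham and Szemer\'edi \cite{EGS}, which retain long paths after many deletions. Averaging over shifts, as in Section 6, is a standard device \cite{HM}.

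Two questions remain. One is whether the logarithmic factors in Theorems \ref{construction} and \ref{universal} can be removed. The other is how $F(n,k)$ behaves when $k-n/2$ is positive but $o(n)$.

\end{document}
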